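# Optimal Online Gradient-Free Optimization under Local Differential Privacy: Three Evaluations Suffice and Two Do Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Streaming applications often require a model to be fitted from private losses that can be evaluated but not differentiated. In this paper, we determine how many evaluations per user this takes under local differential privacy. For strongly convex objectives in dimension $p$ and $\varepsilon\le1$, we give a one-pass, purely private algorithm that uses three evaluations per user and has mean squared error $O(p/(\varepsilon^2t))$ after $t$ users. This rate is optimal even when exact gradients are available. With two evaluations, we prove that the optimal rate is $\Theta(p(\varepsilon^{-2}+\log p)/t)$ for $t\ge p^3$, so the third evaluation cannot be dispensed with. We also cover all evaluation budgets, all $\varepsilon>0$, and approximate privacy. Finally, we show that a constant number of publicly chosen evaluation points loses a factor $p$ as $t\to\infty$.

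## 1 Introduction

Black-box objectives arise in hyperparameter tuning, simulation and policy search. Bayesian optimization (BO) handles them with a Gaussian process surrogate, and its local variants descend along the surrogate's gradient (Müller et al., 2021). When each loss belongs to a different person, the updates must also protect that person. Sopa et al. (2025) achieve this with a trusted curator. Local differential privacy (LDP) removes the curator by having every user randomize their own message.

Our starting point is *Online Differential Privacy Bayesian Optimization with Sliced Wasserstein Compression*, cited below as SWC. It combines surrogate gradients, Gaussian noise and a compressed kernel dictionary whose size bound is exponential in $p$. Its main result, Theorem 4.4, states a mean squared error of order $t^{-\alpha}$, with $1/2<\alpha<1$, under $(\varepsilon,\delta)$-LDP. The bound requires a burn-in period and has unspecified dimension dependence.

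When gradients are available, the optimal rate for $\varepsilon\le1$ is $p/(\varepsilon^2t)$ (Duchi et al., 2018; Acharya et al., 2021). Duchi & Rogers (2019) give mean estimation lower bounds for all $\varepsilon$. The optimal randomizers use the norm of their input (Bhowmick et al., 2018), including those built on random projections (Asi et al., 2023). A few loss values do not reveal that norm.

Without privacy, two evaluations already give the first-order dependence on $t$ (Duchi et al., 2015). Under LDP, the two-point regret bound of Zheng et al. (2020), which allows adversarial nonsmooth losses, corresponds to an error of $\tilde O(p^3/(\varepsilon^2t))$. Clipping a random directional derivative, as Zhang et al. (2024) do in the central model, improves the dimension dependence. However, the clipping level must grow as the target error shrinks. This leaves the following question:

*How many loss evaluations per user are needed to attain the optimal locally private rate, with no logarithmic loss?*

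Table 1: Mean squared error for large $t$ and $\varepsilon\le1$.

| Reference | Access per user | LDP | Error |
|---|---|---|---|
| Duchi et al. (2018); Acharya et al. (2021) | Gradient | Pure | $\Theta(p/(\varepsilon^2t))$ |
| Zheng et al. (2020) | Two values | Approximate | $\tilde O(p^3/(\varepsilon^2t))$ |
| SWC | Kernel dictionary | Approximate | $O(c_p\log(1/\delta)/(\varepsilon^2t^{\alpha}))$ |
| This paper | Two values | Pure | $\Theta(p(\varepsilon^{-2}+\log p)/t)$ |
| This paper | Three values | Pure | $\Theta(p/(\varepsilon^2t))$ |

The answer is three. Our contributions are as follows.

- **An optimal online algorithm.** We replace the dictionary by three evaluations and $O(p)$ memory, approximate privacy by pure privacy, and $t^{-\alpha}$ by $t^{-1}$. The constants are universal and there is no burn-in.
- **The exact price of two evaluations.** We prove matching bounds with an additive term $e^{-\varepsilon}p\log p/t$. To our knowledge, this separation between two and three evaluations is new.
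- **Lower bounds for general protocols.** We quantify the joint effect of $\varepsilon$, $\delta$ and the number of evaluations. We also show that no public dictionary of size $o(p)$ attains our rate under pure privacy.

## 2 Problem Formulation

Independent observations $z_1,z_2,\dots$ from a law $\mathcal P$ on $\mathcal Z$ arrive in sequence, one per user. The target is

$$\theta^\star=\operatorname{argmin}_{\theta\in\Theta}f(\theta),\qquad f(\theta)=E\,\mathcal L(\theta,z).$$

Here $\Theta\subset\mathbb R^p$ is compact and convex, and contains a ball with centre $\theta_c$ and radius $r_0>0$.

In an **$m$-evaluation protocol**, user $t$ sees the public history $\mathcal F_{t-1}$, which consists of the earlier messages and any shared randomness. The user accesses $z_t$ only through exact values of $\mathcal L(\cdot,z_t)$ at up to $m$ points of $\Theta$, and then sends one message $Y_t$. The points may be chosen adaptively and with private coins. The protocol is **$(\varepsilon,\delta)$-LDP** if, for every history, all $z,z'\in\mathcal Z$ and all measurable $A$,

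$$P(Y_t\in A\mid z_t=z)\le e^{\varepsilon}P(Y_t\in A\mid z_t=z')+\delta .$$

We allow $\varepsilon>0$ and $0\le\delta\le1$, and call the case $\delta=0$ pure. Throughout, $c$ and $C$ are positive universal constants that may change between occurrences, and

$$k=\min\{m,p\},\qquad \Psi=\min\{\varepsilon^2,\varepsilon,k\}+\delta k .$$

## 3 Methodology

We use the following regularity condition.

**Assumption 3.1.** *For every $z\in\mathcal Z$, the loss is differentiable on $\Theta$, with $\|\nabla\mathcal L(\theta,z)\|\le B$ and $\|\nabla\mathcal L(\theta,z)-\nabla\mathcal L(\theta',z)\|\le\omega(\|\theta-\theta'\|)$. The function $\omega$ is known and nondecreasing, and $\omega(0+)=0$.*

This follows from Assumptions 4.1 and 4.2 of SWC, namely bounded gradients and bounded norm in the reproducing kernel Hilbert space (RKHS) of a twice continuously differentiable kernel $K$. Indeed, $\partial_j\mathcal L(\theta,z)=\langle\mathcal L(\cdot,z),\partial_jK(\theta,\cdot)\rangle_{\mathcal H}$, and $\theta\mapsto\partial_jK(\theta,\cdot)$ is uniformly continuous on $\Theta$.

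At time $t$, with current iterate $\theta$, put

$$g=\nabla\mathcal L(\theta,z_t)/B,\qquad R=C_0\sqrt{\log(ep)},\qquad \tau=1/(2Rt),$$

where $C_0\ge1$ is a universal constant fixed in Lemma A.3. Given one or two nonzero vectors $w$, choose $a\in(0,1]$ such that $\|w\|\,\omega(a\operatorname{diam}\Theta)\le B\tau$ for each of them. With $\theta'=(1-a)\theta+a\theta_c$, define

$$D(w)=\frac{\|w\|}{Bar_0}\Big\{\mathcal L\big(\theta'+ar_0w/\|w\|,\,z_t\big)-\mathcal L(\theta',z_t)\Big\}.$$

One vector costs two evaluations, and two vectors cost three. All the points lie in $\Theta$, within $a\operatorname{diam}\Theta$ of $\theta$. The mean value theorem therefore gives

$$|D(w)-\langle g,w\rangle|\le\tau. \tag{1}$$

Below, $G$ and $G'$ are independent $N(0,I_p)$ vectors drawn by the user.

### 3.1 Private gradient estimation from three evaluations

One difference supplies the direction of $g$, and a second supplies its length. The second direction is never disclosed. We therefore need only hide the *distribution* of the resulting scalar, which can be done without clipping.

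For $\varepsilon\le1$, let $q=\varepsilon/36$ and let $Q_0$ be the law with $Q_0(\pm2^j)=\frac{15}{32}16^{-j}$ for $j\ge0$. The randomizer $\mathcal M_\varepsilon$ acts on $x\in\mathbb R$ in two steps.

1. Take the least $j\ge0$ with $|x|\le2^j$, and draw $\tilde x\in\{\pm2^j\}$ with mean $x$.
2. Keep $\tilde x$ with probability $q$, and otherwise replace it by a draw from $Q_0$. Return the result divided by $q$.

The user releases

$$v=\pi\,G\,\mathcal M_\varepsilon\Big(\tfrac12\operatorname{sign}(D(G))\,|D(G')|\Big). \tag{2}$$

The sign of a random projection comes from Duchi et al. (2018), and the separation of direction and length from Bhowmick et al. (2018). Mixing with a fixed law is related to the privacy blanket of Balle et al. (2019). Wang & Tang (2026) use undisclosed directions to obtain approximate privacy between nearby gradients.

For general $m\ge3$, $\varepsilon$ and $\delta$, we use one of two rules.

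- **(a)** If $\min\{\varepsilon^2,\varepsilon,k\}\ge\delta k$, average $n=\max\{1,\lfloor\min(\varepsilon,k/3)\rfloor\}$ independent copies of (2), each with budget $\varepsilon\wedge1$. This repetition follows Feldman & Talwar (2021).
- **(b)** Otherwise, release $0$ with probability $1-\delta$. With probability $\delta$, release $\delta^{-1}$ times the average of $n=\lfloor m/2\rfloor$ independent copies of $G\,D(G)$.

### 3.2 Private gradient estimation from two evaluations

Now only one difference is available. We distinguish two regimes.

- If $\varepsilon\le1$, draw a private uniform sign $\sigma$. Set $W=G+G'$ if $\sigma=1$ and $W=G$ otherwise. Let $H(x)=x\log(|x|/R)-x$, with $H(0)=0$, and let $c_*=4/\log2$.
- If $\varepsilon>1$, set $\sigma=1$, $W=G$, $H(x)=x$ and $c_*=1$.

Let $h(x)=H(\max\{-R,\min(x,R)\})$ and $\bar h=H-h$, so that $|h|\le R$. With $i$ a uniformly random coordinate, the user releases

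$$v=\begin{cases}2c_*\,G\;\mathcal N\big(\sigma h(D(W))\big)&\text{with probability }1/2,\\ 2c_*\sqrt p\,e_i\;\mathcal M_{\varepsilon\wedge1}\big(\sqrt p\,G_i\,\sigma\bar h(D(W))\big)&\text{with probability }1/2.\end{cases}\tag{3}$$

The unbiased randomizer $\mathcal N$ on $[-R,R]$ is defined as follows.

- If $\varepsilon\le1$, it returns $\pm\max\{R,3C_1/\varepsilon\}$ with mean equal to its input $x$. The universal constant $C_1$ is fixed in Lemma A.3.
- If $\varepsilon>1$, it uses the $n_0=2\lceil\varepsilon\rceil+2$ levels $\pm2^{-j}R$, $0\le j\le\lceil\varepsilon\rceil$. It rounds $x$ without bias to $\pm\ell$, where $\ell$ is the least level with $\ell\ge|x|$. It keeps this value with probability $q'=(e^\varepsilon-1)/(e^\varepsilon-1+n_0)$, and otherwise draws a uniform level. It then divides by $q'$.

Two properties of $x\log|x|$ drive the first regime. Rescaling the argument shifts its derivative by a constant, which cancels the unknown $\|g\|$. Its second differences are bounded by a multiple of the increment (Zygmund, 1945), so the hidden sign itself provides privacy.

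**Algorithm 1** (Online locally private gradient-free descent).

1. Choose $\hat\theta_0\in\Theta$ independently of the data, and step sizes $\eta_t$.
2. At each time $t\ge1$, user $t$ computes $v_t$ at $\hat\theta_{t-1}$, using Section 3.1 if $m\ge3$ and (3) if $m=2$.
3. The server sets $\hat\theta_t=\operatorname{Proj}_\Theta(\hat\theta_{t-1}-\eta_tBv_t)$.

**Theorem 3.2.** *Under Assumption 3.1, Algorithm 1 is an $(\varepsilon,\delta)$-LDP protocol with at most $m$ evaluations per user. It is $(\varepsilon,0)$-LDP unless rule (b) is used.*

## 4 Theoretical Properties

We first bound the error of Algorithm 1 and then establish its optimality.

**Assumption 4.1.** *The objective $f$ is $\lambda$-strongly convex on $\Theta$.*

Unlike Assumption 4.3 of SWC, this does not require a Lipschitz gradient.

**Theorem 4.2 (upper bounds).** *Under Assumptions 3.1 and 4.1, take $\eta_t=2/\{\lambda(t+1)\}$. Then, for every $t\ge1$,*

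$$E\|\hat\theta_t-\theta^\star\|^2\le\frac{CB^2}{\lambda^2}\times\begin{cases}\min\Big\{1,\dfrac{p}{t\Psi}\Big\},&m\ge3,\\[2mm] \dfrac pt\big(1+\varepsilon^{-2}+e^{-\varepsilon}\log p\big),&m=2.\end{cases}$$

The bounds contain no compression error, initial error or factor $\log(1/\delta)$.

All our lower bounds use a single loss. Let $\Theta=\{\|\theta\|\le B/(2\lambda)\}$ and $z=(x,b)$, with $\|x\|\le1$ and $|b|\le p$. Put

$$\mathcal L(\theta,z)=\frac\lambda2\|\theta\|^2-\frac B2\langle\theta,x\rangle-\frac{B^2}{4\lambda}\,b. \tag{4}$$

This loss satisfies our assumptions. It also satisfies Assumptions 4.1–4.3 of SWC for any kernel whose RKHS on $\Theta$ contains the quadratic polynomials, such as a Matérn kernel. Let $\mathfrak R_t(m)$ be the infimum, over $(\varepsilon,\delta)$-LDP $m$-evaluation protocols and estimators, of $\sup_{\mathcal P}E\|\hat\theta_t-\theta^\star\|^2$ for this loss.

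**Theorem 4.3 (any number of evaluations).** *For all $m,p,t\ge1$, with the convention $0\log(1/0)=0$,*

$$\mathfrak R_t(m)\ge\frac{cB^2}{\lambda^2}\min\Big\{1,\frac{p}{t\{\Psi+\delta\log(1/\delta)\}}\Big\}.$$

For $m\ge3$, this matches Theorem 4.2 whenever $\delta\log(1/\delta)=O(\Psi)$. That condition holds if $\delta\le\varepsilon^3$, if $\varepsilon\ge1$, or if $\delta\ge e^{-k}$. For the loss (4), $p+1$ evaluations determine the gradient. Thus, for pure privacy with $\varepsilon\le1$, exact gradients improve on three evaluations by at most a constant factor.

**Theorem 4.4 (two evaluations).** *For $\delta=0$, every $\varepsilon>0$ and every $t\ge p^3$,*

$$\mathfrak R_t(2)\asymp\frac{B^2p}{\lambda^2t}\big(1+\varepsilon^{-2}+e^{-\varepsilon}\log p\big),$$

*with universal implied constants.*

At $\varepsilon=1$, the third evaluation therefore reduces the optimal error by a factor of order $\log p$. The gap closes when $\varepsilon\le(\log p)^{-1/2}$ or $e^\varepsilon\ge\log p$.

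In SWC and in Zheng et al. (2020), the evaluation points are determined by the public history. Let $\mathfrak R^{\rm pub}_t(m)$ be the minimax risk over protocols with this property.

**Theorem 4.5 (public evaluation points).** *For $\delta=0$, $\varepsilon\le1$ and $m\le p$,*

$$\liminf_{t\to\infty}t\,\mathfrak R^{\rm pub}_t(m)\ge\frac{cB^2p^2}{\lambda^2m\varepsilon^2}.$$

In this limit, a public dictionary needs order $p$ points to match three privately chosen ones.

## A Supporting Lemmas

### A.1 The randomizers

In this subsection $\theta$ and $z_t$ are fixed, and $\|g\|\le1$. We use the bound $\|E[GZ]\|\le\|Z\|_{L^2}$ for scalar $Z$, which follows from Cauchy–Schwarz in each direction.

**Lemma A.1.** *The randomizer $\mathcal M_\varepsilon$ is unbiased. If $EX^4\le1$ and $EX'^4\le1$, then the laws of $\mathcal M_\varepsilon(X)$ and $\mathcal M_\varepsilon(X')$ have likelihood ratio at most $e^\varepsilon$, and $E\mathcal M_\varepsilon(X)^2\le C/\varepsilon^2$.*

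*Proof.* Unbiasedness holds because $Q_0$ is centred. By Markov's inequality, $P(|\tilde X|=2^j)\le16^{1-j}\le35\,Q_0(2^j)$. Hence the law of $q\mathcal M_\varepsilon(X)$ lies between $(1-q)Q_0$ and $(1+34q)Q_0$. The ratio of these bounds is $1+35q/(1-q)\le1+\varepsilon$. The moment bound follows because $Q_0$ has second moment $5/4$. ∎

**Lemma A.2.** *For $\varepsilon\le1$, the release (2) is $(\varepsilon,0)$-LDP, with $\|Ev-g\|^2\le C/t$ and $E\|v\|^2\le Cp/\varepsilon^2$.*

*Proof.* Condition on $G$. By (1), the input of $\mathcal M_\varepsilon$ has $L^4$ norm at most $(3^{1/4}+\tau)/2\le1$, whatever $z_t$ is. Since the law of $G$ does not depend on the data, Lemma A.1 gives privacy and the second moment.

Put $\xi=\langle g,G\rangle$ and $\xi'=\langle g,G'\rangle$. Then $E[G\operatorname{sign}(\xi)|\xi'|]=(2/\pi)g$. Moreover,

$$\big|\operatorname{sign}(D(G))|D(G')|-\operatorname{sign}(\xi)|\xi'|\big|\le\tau+2|\xi'|\mathbf 1\{|\xi|\le\tau\}.$$

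Since $\|g\|^2P(|\xi|\le\tau)\le\tau$, the right side has $L^2$ norm at most $3\sqrt\tau$. This bounds the bias. ∎

**Lemma A.3.** *For suitable universal $C_0$ and $C_1$, the release (3) is $(\varepsilon,0)$-LDP, with*

$$\|Ev-g\|^2\le C/t,\qquad E\|v\|^2\le Cp\,(1+\varepsilon^{-2}+e^{-\varepsilon}\log p).$$

*Proof.* Let $\xi=\langle g,W\rangle$. In both regimes $\int h'^2\le4R$ and $|\bar h'(x)|\le|x|$. Thus (1) gives

$$|h(D(W))-h(\xi)|\le2\sqrt{R\tau},\qquad|\bar h(D(W))-\bar h(\xi)|\le\tau(|\xi|+1). \tag{5}$$

*Bias.* Both randomizers are unbiased, so $Ev=c_*E[\sigma G\,H(D(W))]$. For $g\ne0$, Gaussian integration by parts gives $E[\sigma GH(\xi)]=g\,E[\sigma H'(\xi)]$. If $\varepsilon\le1$, then

$$E[\sigma H'(\xi)]=\tfrac12\big\{E\log|\sqrt2\,\|g\|G_1|-E\log|\,\|g\|G_1|\big\}=\tfrac14\log2 .$$

If $\varepsilon>1$, this expectation is $1$. Hence $c_*E[\sigma GH(\xi)]=g$, which also holds when $g=0$. By (5), $\|Ev-g\|^2\le CR\tau\le C/t$.

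*Second branch of (3).* We have $|\bar h(x)|\le x^2\mathbf 1\{|x|>R\}$ and $|D(W)|\le|\xi|+1$. Given $\sigma$, the variable $\xi$ is centred Gaussian with variance at most $2$. By Cauchy–Schwarz, for every $i$,

$$E[G_i^4\,\bar h(D(W))^4]\le Ce^{-(R-1)^2/8}.$$

Choose $C_0$ so that this is at most $p^{-2}$ for all $p$. Lemma A.1, applied conditionally on $i$, shows that this branch is private. Its second moment is at most $Cp(1+\varepsilon^{-2})$.

*First branch, $\varepsilon\le1$.* Here $h'(x)=\log(\min\{|x|,R\}/R)$. For $x\neq0$ and $y>0$,

$$|h(x+y)+h(x-y)-2h(x)|\le\int_0^y\Big|\log\frac{|x+u|}{|x-u|}\Big|\,du=|x|\int_0^{y/|x|}\log\frac{1+u}{|1-u|}\,du\le Cy .$$

The last step holds because the integrand is integrable on $[1/2,2]$ and at most $\log3$ elsewhere. At $x=0$ the left side vanishes, since $h$ is odd.

Apply this with $x=\langle g,G\rangle$ and $y=|\langle g,G'\rangle|$. By the symmetry of $G'$,

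$$|E[\sigma h(\xi)\mid G]|=\tfrac14\big|E[h(x+y)+h(x-y)-2h(x)\mid G]\big|\le C .$$

Together with (5), this gives $|E[\sigma h(D(W))\mid G]|\le C_1$ for a universal $C_1$. Given $G$, each of the two outputs of $\mathcal N$ therefore has probability between $\frac12(1-\varepsilon/3)$ and $\frac12(1+\varepsilon/3)$. The ratio of these numbers is at most $1+\varepsilon$. The second moment of this branch is at most $Cp(R^2+\varepsilon^{-2})$.

*First branch, $\varepsilon>1$.* The likelihood ratio of $\mathcal N$ is at most $1+n_0q'/(1-q')=e^\varepsilon$. We also have $q'\ge1/7$, $(1-q')/n_0\le e^{-\varepsilon}$ and $\ell^2\le4x^2+e^{-\varepsilon}R^2$. The squared levels sum to at most $8R^2/3$. Hence $E\mathcal N(x)^2\le C(x^2+e^{-\varepsilon}R^2)$. Since $E[\|G\|^2(|\xi|+1)^2]\le Cp$, the second moment is at most $Cp(1+e^{-\varepsilon}R^2)$.

The choice of branch is independent of the data, so the lemma follows. ∎

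### A.2 The hard distributions

For the loss (4), $\theta^\star=\frac B{2\lambda}Ex$. An evaluation is equivalent to observing $\langle w,x\rangle+b$ for a chosen $w$ with $\|w\|\le1$. It therefore suffices to bound the risk of estimating $Ex$ and multiply by $B^2/(4\lambda^2)$.

Let $J$ be a random index with finitely many values, independent of $G\sim N(0,I_p)$. Fix scales $s_j\in[2^{-1/2},1]$ and signs $\sigma_j$. For $\mu\in\mathbb R^p$, put

$$X=\sigma_J\mu+s_JG,\qquad x=\frac Xr\mathbf 1\{\|X\|\le r\},\qquad r=\sqrt{24p},$$

$$S=\sigma_JG/s_J,\qquad\beta=E\sigma_J,\qquad\psi(\mu)=E_\mu x .$$

The offset $b$ is independent of these variables, and its law does not depend on $\mu$.

For bounded $F$, the map $\mu\mapsto E_\mu F(X)$ has gradient $E_\mu[SF(X)]$ and Hessian $E_\mu[s_J^{-2}(GG^\top-I_p)F(X)]$. Consequently,

$$\|E_\mu[SF]\|\le\sqrt2\,\|F(X)\|_{L^2},\qquad\|E_\mu[SF]-E_0[SF]\|\le3\|\mu\|\,\|F\|_\infty . \tag{6}$$

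We also use the Chernoff bound

$$P(\chi_p^2>12p)\le(\sqrt2e^{-3})^p\le e^{-2p}. \tag{7}$$

The *information* of a message $Y$ is $I(\mu)=E_\mu\|E_\mu[S\mid Y]\|^2$. The next lemma is a form of the van Trees inequality (Gill & Levit, 1995), which Barnes et al. (2020) applied to LDP.

**Lemma A.4.** *Suppose that $\beta\ge e^{1-p}$ and that every permitted one-user channel satisfies $I(\mu)\le I_0+I_1\|\mu\|^2$. Then, for every protocol, estimator $\hat\psi$ and $0<\gamma\le1$,*

$$\sup_\mu E_\mu\|\hat\psi-\psi(\mu)\|^2\ge\frac{p\beta^2}{96\{p\gamma^{-2}+t(I_0+I_1p\gamma^2)\}} .$$

*Proof.* We may assume $\|\hat\psi\|\le1$. Draw $\mu\sim N(0,\gamma^2I_p)$. Given $J$, the vector $X$ is $N(0,(\gamma^2+s_J^2)I_p)$, and $E[S\mid X,J]=\sigma_JX/(\gamma^2+s_J^2)$. Since $\gamma^2+s_J^2\le2$, Cauchy–Schwarz and (7) give

$$r\,E\operatorname{div}\psi=E[\langle X,S\rangle\mathbf 1\{\|X\|\le r\}]\ge p\beta-E[\chi_p^2\mathbf 1\{\chi^2_p>12p\}]\ge p\beta-\sqrt3\,p\,(\sqrt2e^{-3})^{p/2}.$$

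The subtracted term is at most $pe^{1-p}/2$, so $E\operatorname{div}\psi\ge p\beta/(2r)$.

Let $S_i$ be the variable $S$ of user $i$, and put $w_i=E_\mu[S_i\mid\mathcal F_i]$. Given $\mu$, these are martingale differences with second moments at most $I_0+I_1\|\mu\|^2$. Later messages are conditionally independent of $S_i$ given $\mathcal F_i$. Hence

$$\operatorname{div}E_\mu\hat\psi=E_\mu\Big\langle\hat\psi,\sum_iS_i\Big\rangle=E_\mu\Big\langle\hat\psi-\psi,\sum_iw_i\Big\rangle .$$

Integration by parts in $\mu$ gives $E\operatorname{div}(E_\mu\hat\psi-\psi)=\gamma^{-2}E\langle\hat\psi-\psi,\mu\rangle$. Subtracting,

$$E\operatorname{div}\psi=E\Big\langle\hat\psi-\psi,\ \sum_iw_i-\gamma^{-2}\mu\Big\rangle .$$

The second vector has second moment at most $t(I_0+I_1p\gamma^2)+p\gamma^{-2}$. Cauchy–Schwarz completes the proof. ∎

We next choose the signs so that the components nearly cancel in every low-dimensional projection.

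**Lemma A.5.** *Let $1\le n\le p$ and $N\ge2n$ be integers. There is a family as above with*

$$\zeta:=\beta\sqrt{n/N}\ge9^{-N}/48,$$

*and a function $\kappa:\mathbb R^n\to\mathbb R^n$, with the following properties. For every $p\times n$ matrix $V$ with orthonormal columns, bounded $F$ and unit vector $e$,*

$$E_0[S\,F(V^\top X)]=V\int F(\xi)\kappa(\xi)\,d\xi,\qquad\int|\langle e,\kappa(\xi)\rangle|\,d\xi\le4\zeta . \tag{8}$$

*If $n=1$, then also*

$$|\kappa(\xi)|\le\min\Big\{\frac{6\zeta|\xi|}Ne^{-\xi^2/(2N)},\ 2|\xi|e^{-\xi^2/2}\Big\}. \tag{9}$$

*Proof.* Write $P(\operatorname{Bin}(2N,y)\ge N)=\sum_{j=N}^{2N}c_jy^j$. Expanding the binomial probabilities gives $\sum_j|c_j|\le\sum_i\binom{2N}i2^{2N-i}=9^N$. Put $s_j=\sqrt{N/j}$ and

$$\Gamma(\xi)=P\big(\operatorname{Bin}(2N,e^{-\|\xi\|^2/(2N)})\ge N\big)=\sum_jc_je^{-\|\xi\|^2/(2s_j^2)} .$$

Markov's inequality gives $0\le\Gamma\le\min\{1,2e^{-\|\xi\|^2/(2N)}\}$. Since $e^{-1/2}>1/2$, we have $\Gamma\ge1/2$ on $\{\|\xi\|^2\le N\}$.

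Let $\nu_j=(2\pi)^{n/2}s_j^{n+2}c_j$ and $M=\sum_j|\nu_j|$, so that $M\le(2\pi)^{n/2}9^N$. Set $P(J=j)=|\nu_j|/M$ and $\sigma_j=\operatorname{sign}\nu_j$. At $\mu=0$ we have $E[S\mid V^\top X=\xi,J=j]=\sigma_jV\xi/s_j^2$. This gives the identity in (8), with

$$\kappa(\xi)=\sum_j\frac{\nu_j}M\,\frac{\xi}{s_j^2}\,\frac{e^{-\|\xi\|^2/(2s_j^2)}}{(2\pi s_j^2)^{n/2}}=\frac{\xi\,\Gamma(\xi)}M . \tag{10}$$

Multiplying the first coordinate by $\xi_1$ and integrating yields $\beta M=\int\xi_1^2\Gamma$.

Let $Z=\int\Gamma$ and $a=Z^{-1}\int\xi_1^2\Gamma$. The shell $\sqrt N/2\le\|\xi\|\le\sqrt N$ carries at least half as much $\Gamma$-mass as the ball inside it. Thus $\Gamma/Z$ puts mass at least $1/3$ outside that ball, and radial symmetry gives $a\ge N/(12n)$. Also,

$$Z\ge\tfrac12(2\pi)^{n/2}P(\chi_n^2\le N)\ge\tfrac14(2\pi)^{n/2}.$$

Therefore $\beta=Za/M\ge9^{-N}N/(48n)$, which proves the bound on $\zeta$. By Cauchy–Schwarz, $\int|\langle e,\kappa\rangle|\le Z\sqrt a/M=\beta/\sqrt a\le4\zeta$.

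For $n=1$ we have $\beta M\ge N^{3/2}/3$, so $1/M\le3\zeta/N$. This gives the first bound in (9). The second follows by bounding the sum in (10) term by term. ∎

## B Limitations

Our privacy guarantee uses Assumption 3.1 for every possible record, whereas clipping protects arbitrary losses. The algorithm needs exact evaluations and knowledge of $B$, $\lambda$ and $\omega$. Two ranges remain open. For $m=2$, the logarithmic lower bound is proved only for $\delta=0$ and $t\ge p^3$. For $m\ge3$, a gap of at most $O(\log(1/\delta))$ remains when $\delta\log(1/\delta)\gg\Psi$.

## C Proofs of the Theorems

**Proof of Theorem 3.2.** For $m=2$, apply Lemma A.3. Rule (a) uses $3n\le m$ evaluations. By Lemma A.2 and independence, its likelihood ratio is at most $e^{n(\varepsilon\wedge1)}\le e^\varepsilon$. Rule (b) uses $2n\le m$ evaluations. It ignores the data with probability $1-\delta$, so it is $(0,\delta)$-LDP. ∎

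**Proof of Theorem 4.2.** Let $V=Cp/\Psi$ if $m\ge3$, and $V=Cp(1+\varepsilon^{-2}+e^{-\varepsilon}\log p)$ if $m=2$. Since $\Psi\le2p$, enlarging $C$ makes $V$ exceed any given universal constant. We claim that, given $\mathcal F_{t-1}$ and $z_t$,

$$\|Ev_t-g\|^2\le V/t,\qquad E\|v_t\|^2\le V .$$

For $m=2$ this is Lemma A.3. For rule (a), it follows from Lemma A.2 because $n(\varepsilon\wedge1)^2\ge\Psi/12$. For rule (b), (1) gives bias at most $\tau$ and second moment at most $C(1+p/n)/\delta\le Cp/(\delta k)$.

Put $\Delta_t=\hat\theta_t-\theta^\star$. Strong convexity and the optimality of $\theta^\star$ give

$$\langle\nabla f(\hat\theta_{t}),\Delta_{t}\rangle\ge\lambda\|\Delta_{t}\|^2 .$$

In particular, $\|\Delta_t\|\le B/\lambda$ always.

The proof in SWC treats the surrogate error as centred, which a bias need not be. We keep the bias $b_t=BE[v_t\mid\mathcal F_{t-1}]-\nabla f(\hat\theta_{t-1})$ and use $2|\langle b_t,\Delta_{t-1}\rangle|\le\lambda\|\Delta_{t-1}\|^2+\|b_t\|^2/\lambda$. Since projection is nonexpansive,

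$$E\|\Delta_t\|^2\le(1-\lambda\eta_t)E\|\Delta_{t-1}\|^2+\frac{\eta_tB^2V}{\lambda t}+\eta_t^2B^2V .$$

Following Lacoste-Julien et al. (2012), multiply by $t(t+1)$ to obtain

$$t(t+1)E\|\Delta_t\|^2\le(t-1)t\,E\|\Delta_{t-1}\|^2+6B^2V/\lambda^2 .$$

Summing gives $E\|\Delta_t\|^2\le6B^2V/\{\lambda^2(t+1)\}$. ∎

**Proof of Theorem 4.3.** Use one component with $s=\sigma=1$, and take $b=0$. Then $S=G$ and $\beta=1$. Fix $\mu$ and a one-user channel. By Lemma A.4 with $\gamma=1$, it suffices to prove $I\le C\{\Psi+\delta\log(1/\delta)\}$.

*Step 1: the evaluation constraint.* Extend the user's strategy to all real answers. Let $T$ consist of the user's coins and the answers the strategy would receive if $x$ were $X/r$. With $\iota=\mathbf 1\{\|X\|\le r\}$, the message is a function of $(T,\iota)$.

After Gram–Schmidt orthogonalization and padding, $T$ consists of the coins and $k$ inner products of $S$ with adaptively chosen orthonormal vectors. Decompose $S=S_\parallel+S_\perp$ along their span. By rotation invariance, applied one query at a time, $\|S_\parallel\|^2\sim\chi_k^2$. Given $T$, the vector $S_\perp$ is standard Gaussian on the orthogonal complement.

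Let $P_\iota$ be the conditional probability, given $T$, of the realized value of $\iota$. Then $E[1/P_\iota]\le2$. For every unit vector $e$,

$$E\big[\exp(\langle e,S_\perp\rangle^2/4)\mid T,\iota\big]\le\sqrt2/P_\iota .$$

Jensen's inequality gives

$$E[SS^\top\mid T,\iota]\preceq\Lambda I_p,\qquad\Lambda=2\|S_\parallel\|^2+8\log(\sqrt2/P_\iota). \tag{11}$$

By Cauchy–Schwarz, $Ee^{\Lambda/16}\le2^{(k+3)/4}\le2^k$. In particular, $I\le E\|E[S\mid T,\iota]\|^2\le E\Lambda\le12k$.

*Step 2: the privacy constraint.* We use a tracing argument in the spirit of Cai et al. (2021). Put $w=E[S\mid Y]$ and $U=\langle w,S\rangle$. Let $P_1$ be the law of $(S,Y)$ and $P_2$ the product of its marginals. Then $E_1U=I=E\|w\|^2$. Under $P_2$, the variable $U$ is $N(0,\|w\|^2)$ given $Y$.

By privacy, the measures $(P_1-e^\varepsilon P_2)_+$ and $(P_2-e^\varepsilon P_1)_+$ have mass at most $\delta$. Let $\rho\in[0,1]$ be the density of the first with respect to $P_1$, and put $\Xi=\delta\{k+\log(1/\delta)\}$. For $\delta>0$, taking $a=16\log(2^k/\delta)$ gives

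$$E[\rho\Lambda]\le\delta a+E(\Lambda-a)_+\le\delta a+16\cdot2^ke^{-a/16}\le32\,\Xi .$$

For $\delta=0$ we have $\rho=0$. In both cases, (11) yields

$$E[\rho|U|]\le\big(E[U^2/\Lambda]\,E[\rho\Lambda]\big)^{1/2}\le\sqrt{32\,\Xi I}.$$

Suppose $\varepsilon\le1$. Then

$$E_1U_+\le e^\varepsilon E_2U_++\sqrt{32\,\Xi I},\qquad E_2U_-\le e^\varepsilon E_1U_-+\sqrt{\delta I}.$$

Since $E_2U_+=E_2U_-\le\sqrt I$, we get $I\le(e^\varepsilon-e^{-\varepsilon})\sqrt I+C\sqrt{\Xi I}$.

Suppose $\varepsilon>1$. Using $E(G_1-\sqrt{2\varepsilon})_+\le e^{-\varepsilon}$, we get

$$I\le\sqrt{2\varepsilon I}+E_1\big(U-\sqrt{2\varepsilon}\,\|w\|\big)_+\le\big(\sqrt{2\varepsilon}+1+\sqrt{32\,\Xi}\big)\sqrt I .$$

In both cases $I\le C(\min\{\varepsilon^2,\varepsilon\}+\Xi)$. Combining this with Step 1 proves the claim. ∎

**A reduction for the last two proofs.** The information of $Y$ is the supremum of the information of its finite-valued functions. These functions are also permitted messages, so we may assume that $Y$ takes finitely many values.

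Let $q_y(X)$ be the probability of message $y$ given $X$, averaged over $b$. Put $\bar q_y=\sup_Xq_y(X)$ and $d_y(\mu)=E_\mu[Sq_y(X)]$. Pure privacy gives $q_y\ge e^{-\varepsilon}\bar q_y$. With the convention $0/0=0$, it follows that

$$\sum_y\bar q_y\le e^\varepsilon,\qquad I(\mu)=\sum_y\frac{\|d_y(\mu)\|^2}{E_\mu q_y(X)}\le e^\varepsilon\sum_y\frac{\|d_y(\mu)\|^2}{\bar q_y}. \tag{12}$$

**Proof of Theorem 4.4.** The upper bound is Theorem 4.2. Theorem 4.3 supplies the terms $1+\varepsilon^{-2}$ as soon as $t\varepsilon^2\ge p$. For $t\varepsilon^2<p$, it shows that $\mathfrak R_t(2)\asymp B^2/\lambda^2$, which is the trivial risk. **The rate in the theorem is thus to be read as capped at $B^2/\lambda^2$**, and the cap affects only the term $\varepsilon^{-2}$.

It remains to obtain the term $e^{-\varepsilon}\log p$, for which we may assume $p\ge9^8$. Use Lemma A.5 with $n=1$ and $N=\lfloor\frac14\log_9p\rfloor$. Then $1\ge\beta\ge\zeta\ge p^{-1/4}/48\ge e^{1-p}$. Let $b$ be uniform on $[-p,p]$.

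*Step 1: two evaluations give one projection.* Whatever $x$ and the coins are, the first answer $o=\langle w_1,x\rangle+b$ has density $1/(2p)$ on $[1-p,p-1]$. The second answer is $o+\langle w_2-w_1,x\rangle$, where $w_2$ depends only on the coins and $o$.

Let $\Omega$ consist of the coins and an independent $o$, uniform on $[1-p,p-1]$. Let $u=u(\Omega)$ be the unit vector along $w_2-w_1$, chosen arbitrarily if $w_2=w_1$. Let $\phi_y(\Omega,\xi)$ be the indicator that the message is $y$ when the answers are $o$ and $o+\|w_2-w_1\|\xi/r$. Then

$$\tilde q_y(X)=E_\Omega\,\phi_y(\Omega,\langle u,X\rangle)$$

is a probability distribution in $y$. For $\|X\|\le r$ we have $q_y(X)\ge(1-1/p)\tilde q_y(X)$, and hence

$$\tilde q_y(X)\le2\bar q_y,\qquad\sum_y|q_y(X)-\tilde q_y(X)|\le2/p. \tag{13}$$

By (8),

$$\tilde d_y:=E_0[S\tilde q_y(X)]=E_\Omega\Big[u\int\phi_y(\Omega,\xi)\kappa(\xi)\,d\xi\Big].$$

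From (7), (8), (13) and $E\|S\|^2\le2p$, we obtain

$$\sum_y\|\tilde d_y\|\le4\zeta,\qquad\sum_y\|d_y(0)-\tilde d_y\|\le\sqrt{2p}\,(2/p+2e^{-p})\le Cp^{-1/2}. \tag{14}$$

*Step 2: a bound that holds even though $u$ is hidden.* For $0<\rho\le1$ and all $\xi$,

$$\rho|\kappa(\xi)|\le C\zeta\,\frac{\rho\sqrt N}{\pi(\rho^2N+\xi^2)}\mathbf 1\{|\xi|\le\rho r\}+\frac Cr\,e^{-\xi^2/4}. \tag{15}$$

For $|\xi|\le\rho r$, this follows from the first bound in (9), because $se^{-s^2/2}\le C/(1+s^2)$ for $s\ge0$. For $|\xi|>\rho r$, it follows from the second bound and $\rho<|\xi|/r$.

Fix a unit vector $e$ and take $\rho=|\langle u,e\rangle|$. The case $\rho=0$ contributes nothing to $\langle e,\tilde d_y\rangle$. Let $A$ be Cauchy with scale $\sqrt N$. The fraction in (15), with its indicator, is the density of $\langle u,Ae\rangle$ on the event $\{|A|\le r\}$. Likewise, $e^{-\xi^2/4}$ is proportional to the density of $\langle u,\sqrt2G\rangle$.

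Multiply (15) by $\phi_y\ge0$, integrate in $\xi$ and average over $\Omega$. This gives

$$|\langle e,\tilde d_y\rangle|\le C\zeta\,E[\tilde q_y(Ae)\mathbf 1\{|A|\le r\}]+\frac CrE\tilde q_y(\sqrt2G).$$

By (13), the first expectation is at most $2\bar q_y$ for every $e$. The second expectations sum to $1$ over $y$. Together with (14), this yields numbers $R_y\ge0$ such that

$$\|d_y(0)\|\le C\zeta\bar q_y+R_y,\qquad\sum_yR_y\le Cp^{-1/2}.$$

*Step 3: conclusion.* By (6), $\|d_y(0)\|\le\sqrt2\,\bar q_y$. Using Step 2 and (14),

$$\sum_y\frac{\|d_y(0)\|^2}{\bar q_y}\le C\zeta\sum_y\|d_y(0)\|+\sqrt2\sum_yR_y\le C(\zeta^2+p^{-1/2})\le C\zeta^2 .$$

Also by (6), $\|d_y(\mu)-d_y(0)\|\le3\|\mu\|\bar q_y$. So (12) gives

$$I(\mu)\le Ce^\varepsilon\zeta^2+Ce^{2\varepsilon}\|\mu\|^2 .$$

Apply Lemma A.4 with $\gamma^2=e^{-\varepsilon}\zeta^2/p$. Since $\zeta^{-4}\le Cp$ and $t\ge p^3$, we have $p\gamma^{-2}\le Cte^\varepsilon\zeta^2$. The risk of estimating $Ex$ is therefore at least

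$$\frac{cp\beta^2}{te^\varepsilon\zeta^2}=\frac{cpN}{te^\varepsilon}\ge\frac{c'p\log p}{te^\varepsilon}. \qquad ∎$$

**Proof of Theorem 4.5.** If $p<12m$, the claim follows from Theorem 4.3. Otherwise, use Lemma A.5 with $n=m$ and $N=\lfloor p/4\rfloor$, and take $b=0$. Since $p\ge12$, we have $\beta\ge\zeta\ge9^{-p/4}/48\ge e^{1-p}$.

Given the history, the evaluation points lie in the column space of a fixed $p\times m$ matrix $V$ with orthonormal columns. Put $F=q_y-\bar q_y$. Then $|F|\le\varepsilon\bar q_y$, and $F(X)=F(VV^\top X)$ whenever $\|X\|\le r$.

Since $ES=0$, we have $d_y(\mu)=E_\mu[SF(X)]$. First replace $\mu$ by $0$, and then replace $F(X)$ by $F(VV^\top X)$. By (6), (7) and (8),

$$\|d_y(\mu)\|\le\varepsilon\bar q_y\big(3\|\mu\|+3e^{-p}+4\zeta\big).$$

Hence (12) gives $I(\mu)\le C\varepsilon^2(\zeta^2+\|\mu\|^2)$. Apply Lemma A.4 with $\gamma^2=\zeta^2/p$ and let $t\to\infty$. The limit inferior of $t$ times the risk of estimating $Ex$ is at least

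$$\frac{cp\beta^2}{\varepsilon^2\zeta^2}=\frac{cpN}{m\varepsilon^2}\ge\frac{c'p^2}{m\varepsilon^2}. \qquad ∎$$
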